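# DEFLECTED POLYNOMIAL DECISION RULES FOR GOAL DRIVEN OPTIMIZATION WITH INDEPENDENT BOUNDED OR NORMAL UNCERTAINTIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Goal driven optimization reduces to stochastic linear programs with conditional-value-at-risk (CVaR) objectives, which Chen bounds from above using deflected linear decision rules. We use deflected polynomial rules of degree $d$ and determine how their conservatism depends on $d$. We assume fixed recourse, finite nonnegative deflection costs, and independent primitive uncertainties, each normal or bounded. Any number of stages is allowed.

The new bound is never worse than Chen's. Let $K\ge1$ bound the ratio of squared support radius to variance for the bounded primitives. For $d\ge2$ and $\kappa\ge CK$, the bound matches every square integrable policy of the model whose uncertainties are inflated by $\kappa$. The error is at most $9\exp(-cd\kappa^2/K^2)$ times the size of that policy, divided by the risk level. Here $c$ and $C$ are absolute constants. For $K=1$, the exponent $d\kappa^2$ is optimal up to a constant factor, simultaneously in $d$ and $\kappa$.

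## 1. INTRODUCTION

Many plans must be made before demands, prices or activity times are known, and are later judged against a target. Chen [9] models such problems with the shortfall aspiration level criterion; see also Chen and Sim [10]. Maximizing this criterion amounts to testing the sign of the optimal value $Z(\gamma)$ of a CVaR problem at several risk levels $\gamma$. The central approximation result, Theorem 8 of [9], states that
$$Z(\gamma)\le Z_{DLDR}(\gamma)\le Z_{LDR}(\gamma),$$
where the two bounds come from deflected linear and linear decision rules. It does not say how much is lost, or how much a richer rule would recover.

**Notations** A tilde marks a random variable and a prime denotes transposition. We write $x^\pm=\max\{\pm x,0\}$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. All sets are Borel.

### 1.1 Decision Rules

Linear decision rules were brought to robust optimization by Ben-Tal et al. [4]. Deflected and segregated rules are due to Chen, Sim, Sun and Zhang [11], and were extended by Goh and Sim [17]. Georghiou et al. [16] and Bertsimas, Sim and Zhang [7] enlarge the basis by lifting. Polynomial rules were studied by Bertsimas, Iancu and Parrilo [6] and by Bampou and Kuhn [2].

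Kuhn et al. [20] estimate the loss of a rule numerically, one instance at a time. Bertsimas and Goyal [5] and El Housni and Goyal [14] give a priori bounds for two stage robust covering problems. We know of no earlier dimension-free result that determines the tradeoff between degree and conservatism for general fixed recourse.

We measure conservatism by comparison with a model whose uncertainties are inflated. Nemirovski and Shapiro [23] use such an amplification for chance constraints. Our method is to smooth a policy of the inflated model into a polynomial, and the difficulty is to keep it nearly nonnegative. Truncating the noise operator, as in Klivans et al. [19], gives only the error $\kappa^{-(d+1)}$ for normal data. Polynomial kernels that preserve positivity exactly, as in Fang and Fawzi [15], give bounds that depend on the dimension.

### 1.2 Purpose of the Paper

We assume fixed recourse, finite nonnegative deflection costs, and independent bounded or normal primitives. Our aims are as follows.

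- To construct bounds $Z_d$ with $Z\le Z_d\le Z_{DLDR}$ (Theorem 1).
- To prove that, for all $d\ge2$ and $\kappa\ge CK$, their relative error against the $\kappa$-inflated model decays as $\exp(-cd\kappa^2/K^2)$ (Theorem 3). This is the main result.
- To show that for $K=1$ the exponent has the optimal order, while deflected linear and segregated rules can have relative error at least $e^{-4\kappa}$ (Theorem 4).

Thus, for $K=1$ and fixed $\gamma$, the worst case inflation needed for a small relative error $\delta$ at degree $d\ge2$ has order
$$1+\sqrt{\ln(1/\delta)/d}.$$
The rule of [9] needs an inflation of order at least $\ln(1/\delta)$. Our constants are poor, so these results concern rates rather than numerical performance.

## 2. GOAL DRIVEN MODEL WITH POLYNOMIAL RECOURSE

### 2.1 Assumptions on Data and Recourse

Recall that $CVaR_{1-\gamma}(\tilde w)=\min_\beta\{\beta+\mathrm E(\tilde w-\beta)^+/\gamma\}$ for $\gamma\in(0,1)$. Let $c(z),B(z),h(z),\tau(z)$ be affine in $z\in\mathbb R^N$. The *$\kappa$-inflated model* is
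$$\begin{aligned}\inf_{x,u(\cdot),y(\cdot)}\ &CVaR_{1-\gamma}\big(c(\kappa\tilde z)'x+d_u'u(\tilde z)+d_y'y(\tilde z)-\tau(\kappa\tilde z)\big)\\ \text{s.t. }\ &Ax=b,\quad x\ge0,\\ &B(\kappa\tilde z)x+Uu(\tilde z)+Yy(\tilde z)=h(\kappa\tilde z),\quad y(\tilde z)\ge0\quad\text{a.s.}\end{aligned}\tag{2.1}$$
The argument of CVaR is the *prospect*. The optimal value at $\kappa=1$ is $Z(\gamma)$.

Each recourse variable has an information set $I\subseteq\{1,\dots,N\}$ and may depend only on $(z_j)_{j\in I}$. When all information sets are full and $\kappa=1$, this is Model (2.23) of [9].

**Assumption 1.** The $\tilde z_j$ are independent, with mean zero and variances $\sigma_j^2>0$. Each is either normal or supported in a bounded interval $[-\underline z_j,\bar z_j]$.

For a bounded primitive, put $R_j=\max\{\underline z_j,\bar z_j\}$. Let $K$ be the largest of $1$ and the ratios $R_j^2/\sigma_j^2$.

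**Assumption 2.** For every $i$, the deflection problem
$$\bar d_i=\min\{d_u'u+d_y'y:\ Uu+Yy=0,\ y\ge0,\ y_i=1\}\tag{2.2}$$
has an optimal solution $(\bar u^i,\bar y^i)$, and $\bar d_i\ge0$. Only variables whose information sets contain that of $y_i$ may be nonzero in (2.2).

For two stages, Assumption 2 holds under complete recourse whenever the recourse cost is bounded below.

### 2.2 Deflected Polynomial Decision Rule

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ that are affine in each bounded primitive. Let $\hat{\mathrm E}$ denote expectation after each bounded primitive is replaced, independently, by the mean zero distribution on $\{-\underline z_j,\bar z_j\}$.

For $f\in\mathcal P_d$, the function $f^+$ is convex in each bounded coordinate. Bounding it by its chord, one coordinate at a time, gives the Edmundson–Madansky inequality $\mathrm Ef^+\le\hat{\mathrm E}f^+$.

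Theorem 6 of [9] provides a bound $\pi^{\mathcal L}(f)\ge\mathrm Ef^+$ for affine $f$, with $\pi^{\mathcal L}(0)=0$. We combine the two bounds as in that theorem:
$$\pi_d(f)=\inf\{\pi^{\mathcal L}(f_1)+\hat{\mathrm E}f_2^+:\ f=f_1+f_2,\ f_1\text{ affine},\ f_2\in\mathcal P_d\}.$$
Then $\mathrm Ef^+\le\pi_d(f)\le\hat{\mathrm E}f^+$. Consider the convex program
$$\begin{aligned}Z_d(\gamma)=\inf\ &\beta+\frac1\gamma\Big(\pi_d(w-\beta)+\sum_i\bar d_i\,\pi_d(-y_i)\Big)\\ \text{s.t. }\ &Ax=b,\quad x\ge0,\\ &B(z)x+Uu(z)+Yy(z)=h(z),\\ &w(z)=c(z)'x+d_u'u(z)+d_y'y(z)-\tau(z).\end{aligned}\tag{2.3}$$
The components of $u$ and $y$ lie in $\mathcal P_d$ and respect their information sets. The equations are polynomial identities.

Taking affine rules and replacing $\pi_d$ by $\pi^{\mathcal L}$ defines $Z_{DLDR}(\gamma)$. For two stages this is Model (3.11) of [9].

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $d\ge1$. For any feasible solution of (2.3), the decision $x$ and the deflected rule
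$$u(z)+\sum_i\bar u^i\,y_i(z)^-,\qquad y(z)+\sum_i\bar y^i\,y_i(z)^-\tag{2.4}$$
are feasible in (2.1) with $\kappa=1$. Their CVaR is at most the objective value in (2.3). Moreover,
$$Z(\gamma)\le Z_{d+1}(\gamma)\le Z_d(\gamma)\le Z_{DLDR}(\gamma).$$

**Proof :** We follow the deflection argument of [9, 11]. By (2.2), the added terms preserve the equations and the information sets, and they restore nonnegativity. The new prospect is $w+\sum_i\bar d_iy_i^-$, and
$$\Big(w+\sum_i\bar d_iy_i^--\beta\Big)^+\le(w-\beta)^++\sum_i\bar d_iy_i^-.$$
Taking expectations proves the CVaR bound. The other inequalities follow from $\mathcal P_d\subseteq\mathcal P_{d+1}$ and from $\pi_d\le\pi^{\mathcal L}$ on affine functions. ■

## 3. POLYNOMIAL SMOOTHING OF NONNEGATIVE FUNCTIONS

This section is independent of the optimization model and has its own notation. Let $\mu$ be the standard normal distribution on $\mathbb R^N$. Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $j$. For an integer $k\ge1$ and $b>0$, put
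$$Q_b(u)=\Big(1+\frac ub+\frac{u^2}{2b^2}\Big)^k.$$
For $\rho\in(0,1)$, define
$$\Lambda=\sum_{j=0}^{2k}\lambda_j\Pi_j,\qquad\lambda_j=Q_{k/\rho}^{(j)}(0).$$
The coefficients of $Q_b$ are nonnegative and at most those of $e^{ku/b}$. Hence $\lambda_0=1$, $\lambda_1=\rho$ and $0\le\lambda_j\le\rho^j$.

**Theorem 2.** There are absolute constants $c_0,\rho_0>0$ such that, for all $N$ and $k$, all $\rho\le\rho_0$ and all nonnegative $\phi\in L^2(\mu)$,
$$\int(\Lambda\phi)^-\,d\mu\le6\exp(-c_0k/\rho^2)\,\|\phi\|_2.$$

The proof occupies the rest of this section.

### 3.1 Correlation of Two Sets

Let $T_\zeta=\sum_j\zeta^j\Pi_j$. For real $s\in[-1,1]$, we have $T_s\phi(g)=\int\phi(sg+\sqrt{1-s^2}\,\xi)\,d\mu(\xi)$. We use four standard facts.

- **(G1)** (Nelson [21]) $\|T_s\phi\|_q\le\|\phi\|_p$ if $1<p\le q$ and $s^2\le(p-1)/(q-1)$.
- **(G2)** (Beckner [3]) $\|T_{is}\phi\|_{p/(p-1)}\le\|\phi\|_p$ if $p=1+s^2\in(1,2]$.
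- **(G3)** (Gross [18]) Under any normal distribution with identity covariance, $\mathrm E\big(f^2\ln(f^2/\mathrm Ef^2)\big)\le2\,\mathrm E|\nabla f|^2$.
- **(G4)** Say that a random vector $V$ has variance proxy $s^2$ if $\ln\mathrm Ee^{\lambda'(V-\mathrm EV)}\le s^2|\lambda|^2/2$ for all $\lambda$. If so, and if $p\ge0$ has mean one, then $|\mathrm E(pV)-\mathrm EV|^2\le2s^2\ln\mathrm Ep^2$. This follows from the Gibbs variational inequality and Jensen's inequality.

For $0\le\phi\le1$ with positive integral, let $m(\phi)=\int g\phi\,d\mu/\int\phi\,d\mu$. Write $m(A)=m(1_A)$. By (G4),
$$|m(\phi)|^2\le-2\ln\int\phi\,d\mu.\tag{3.1}$$

For two sets, define $F_{A,B}(\zeta)=\int1_B\,T_\zeta1_A\,d\mu$. This function is additive in each set and analytic in the unit disc, where $|F_{A,B}|\le\sqrt{\mu(A)\mu(B)}$. At real $r$, it is the probability that two $r$-correlated standard normal vectors lie in $A$ and $B$, respectively. Also,
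$$F_{A,B}(0)=\mu(A)\mu(B),\qquad F_{A,B}'(0)=\mu(A)\mu(B)\,m(A)'m(B).$$

Given $r\in(-1,1)$, put $\theta=1-|r|$ and
$$A_g=\{\xi:\sqrt{|r|}\,g+\sqrt\theta\,\xi\in A\},\qquad B_g=\{\xi:\operatorname{sgn}(r)\sqrt{|r|}\,g+\sqrt\theta\,\xi\in B\}.$$
Conditioning on the common component $g$ gives
$$F_{A,B}(r+\theta\zeta)=\int F_{A_g,B_g}(\zeta)\,d\mu(g).\tag{3.2}$$
This holds first for real $\zeta$, and then for $|\zeta|<1$ by analyticity. Finally, (G1) shows that $f_A(g)=\mu(A_g)/\mu(A)$ satisfies
$$\|f_A\|_1=1,\qquad\|f_A\|_4\le\mu(A)^{-3|r|}.\tag{3.3}$$
The same holds for $f_B(g)=\mu(B_g)/\mu(B)$.

### 3.2 Decomposition into Regular Sets

**Definition 1.** A set $A$ of positive measure is *regular* if, for all unit vectors $e$ and all $s\ge0$,
$$\mu\{g\in A:\ e'(g-m(A))>s\}\le\exp(1-s^2/4)\,\mu(A).$$

For a regular set, the conditional distribution $\mu(\cdot\mid A)$ has an absolute variance proxy $s_0^2$; see Proposition 2.5.2 of [26].

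We will partition sets into regular pieces. Decomposing a measure into concentrated pieces at a controlled entropy cost is an idea found in Austin [1] and Eldan [12]. Here we must decompose repeatedly, so we track a potential. Let $\operatorname{dist}(A)$ be the distance from the origin to the closed convex hull of $A$, and put
$$J(A)=-\ln\mu(A)-\tfrac14\operatorname{dist}(A)^2.$$
Since $\operatorname{dist}(A)\le|m(A)|$, inequality (3.1) gives $\mu(A)\ge e^{-2J(A)}$.

**Lemma 1.** Let $h>0$. Every set $A$ splits into finitely many regular pieces $A_1,A_2,\dots$, each of measure at least $e^{-2h}$, and a remainder of measure less than $e^{-h}$. If $R$ is the set left just before $A_i$ is removed, then
$$J(A_i)\le J(A)+1+\ln\frac{\mu(A)}{\mu(R)}\le h+1.\tag{3.4}$$

**Proof :** Start with $R=A$. While $\mu(R)\ge e^{-h}$, maximize
$$\Phi(\phi)=\ln\int\phi\,d\mu+\tfrac14|m(\phi)|^2\quad\text{over }0\le\phi\le1_R.$$
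By (3.1), $\Phi(\phi)\le\frac12\ln\int\phi\,d\mu$. Weak compactness therefore gives a maximizer, with barycenter $m$, say.

The derivative of $\Phi$ there in a direction $\chi$ is a positive multiple of $\int\chi\,(2+m'(g-m))\,d\mu$. Hence the maximizer is almost everywhere the indicator of
$$A_i=\{g\in R:\ m'(g-m)>-2\}.$$
For any $E\subseteq A_i$ of positive measure, maximality gives
$$|m(E)-m|^2=|m(E)|^2-|m|^2-2m'(m(E)-m)\le4\ln\frac{\mu(A_i)}{\mu(E)}+4.$$
Taking $E=\{g\in A_i:e'(g-m)>s\}$ shows that $A_i$ is regular.

Next, $\frac12\ln\mu(A_i)\ge\Phi(1_{A_i})\ge\Phi(1_R)\ge-h$. This proves the measure bound and shows that the process terminates.

The half-space defining $A_i$ gives $\operatorname{dist}(A_i)^2\ge|m|^2-4$. Therefore
$$J(A_i)\le1-\Phi(1_{A_i})\le1-\Phi(1_R)\le1-\ln\mu(R)-\tfrac14\operatorname{dist}(A)^2,$$
which proves (3.4). ■

**Remark :** Each step maximizes a continuous function of the vector that defines the half-space. When the lemma is applied to $A_g$, the measurable maximum theorem thus lets us choose the pieces measurably in $g$.

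For regular sets, $F_{A,B}$ is an exponential up to a second order term in the exponent.

**Lemma 2.** There is an absolute constant $C_1$ with the following property. Let $A,B$ be regular sets of measure at least $e^{-h}$, and put
$$p=\mu(A)\mu(B),\qquad u=m(A)'m(B),\qquad G(\zeta)=e^{-u\zeta}F_{A,B}(\zeta)/p.$$
Then $|G(\zeta)|\le\exp(C_1h|\zeta|^2)$ for complex $|\zeta|\le\frac14$, and $G(r)\ge\exp(-C_1hr^2)$ for real $|r|\le\frac14$.

The proof is in the Appendix. The lower bound is related to the correlation inequalities of Chakrabarti and Regev [8] and Eldan [13].

### 3.3 Positivity on Regular Sets

Put $C_0=\max\{80C_1,1000\}$ and $\eta=1/(100C_0)$, so that $\eta\le10^{-5}$. Fix $H\ge1$ and set
$$S=C_0H,\qquad b_0=\eta^{-1}\max\{k,\sqrt{kS}\}.$$
For $b\ge b_0$ and real $|r_0|\le\eta$, consider the functional
$$\ell_{b,r_0}(F)=\big(Q_b(d/d\zeta)F\big)(r_0).$$
Its value at $e^{u\zeta}$ is $Q_b(u)e^{r_0u}$, which is positive for real $u$. The coefficient bound for $Q_b$ and Cauchy's estimates give, for all sets $A,B$,
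$$|\ell_{b,r_0}(F_{A,B})|\le\sum_{j\ge0}\Big(\frac{\eta}{1-\eta}\Big)^j\sqrt{\mu(A)\mu(B)}\le2\sqrt{\mu(A)\mu(B)}.\tag{3.5}$$
The zeros of $Q_b$ are $b(-1\pm i)$, each of multiplicity $k$. Hence, on the real line,
$$|(\ln Q_b)'|\le k/b\le\eta,\qquad|(\ln Q_b)''|\le2k/b^2\le2\eta^2/S.\tag{3.6}$$

A *configuration* consists of $b\ge b_0$, $|r_0|\le\eta$, and regular sets $A,B$ of measure at least $e^{-80H}$. Take $p,u,G$ as in Lemma 2. Then $|u|\le S$, and that lemma holds with $S$ in place of $C_1h$. Define
$$q=(\ln Q_b)'(u),\qquad r=r_0+q,\qquad t=Sr^2,\qquad\mathcal V=\frac{\ell_{b,r_0}(F_{A,B})}{p\,Q_b(u)e^{r_0u}}.$$
Note that $|r|\le2\eta$. We want to show that $\mathcal V>0$.

**Lemma 3.** Every configuration satisfies $|\mathcal V-G(r)|\le e^{2t}/200$. In particular, $|\mathcal V|\le2e^{2t}$.

**Proof :** Let
$$\Theta(x)=e^{-qx}Q_b(u+x)/Q_b(u)=\sum_j\Theta_jx^j.$$
This is a product of $2k$ factors $(1+v)e^{-v}$ with $|v|\le|x|/b$. Using $|(1+v)e^{-v}|\le e^{|v|^2/2}$ for the first bound below, and $|1+v|\le e^{|v|}$ with $|q|\le\eta$ for the second, we obtain
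$$|\Theta(x)|\le\exp\big(\min\{\eta^2|x|^2/S,\ 3\eta|x|\}\big),\qquad x\in\mathbb C.\tag{3.7}$$

We have $\ell_{b,r_0}(F_{A,B})=pe^{r_0u}\big(Q_b(u+d/d\zeta)G\big)(r_0)$. Expanding $G$ and its derivatives about $r=r_0+q$ gives
$$\mathcal V=\sum_{j\ge0}\Theta_jG^{(j)}(r),\qquad\Theta_0=1.$$

For $j\ge1$, apply Cauchy's estimates to $G$ with radius $R$ and to $\Theta$ with radius $X$, where
$$(R,X)=\begin{cases}\big(\sqrt{j/S},\ \sqrt{jS}/\eta\big)&\text{if }j\le S/64,\\ \big(1/8,\ j/(3\eta)\big)&\text{otherwise.}\end{cases}$$
In both cases $R\le1/8$, $SR^2\le j$ and $RX\ge j/(24\eta)$. We get $|\Theta_j|\le e^jX^{-j}$ and $|G^{(j)}(r)|\le j!R^{-j}e^{2t+2j}$. Thus the $j$th term has modulus at most $(24e^3\eta)^je^{2t}$. Summing over $j\ge1$ proves the lemma. ■

Lemma 3 proves positivity when $t\le1$. However, $t$ can have order $k$, and then the error term overwhelms $G(r)$. We remove the correlation $r$ by (3.2) and decompose again. Almost all of the resulting configurations have a much smaller $t$, which allows an induction.

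**Proposition 1.** Suppose a configuration satisfies
$$\max\{J(A),J(B)\}+14S|r|\le3H,\qquad b(1-2|r|)\ge b_0.\tag{3.8}$$
Then $\mathcal V\ge\frac12e^{-4t}$.

**Proof :** We use induction on the least integer $n\ge0$ with $t\le4^n$. If $t\le1$, Lemmas 2 and 3 give $\mathcal V\ge e^{-t}-e^{2t}/200\ge\frac12e^{-t}$.

Suppose $t>1$. Put $s=S|r|$ and $\theta=1-|r|$. By (3.8), $p\ge e^{-12H}$. Together with (3.6) and the choice of $\eta$, this gives
$$s\ge300t,\qquad H\ge10t,\qquad\min\{pe^{ru},\ pQ_b(u)e^{r_0u}\}\ge e^{-13H}.\tag{3.9}$$

*Step 1: Decomposition.* By (3.2),
$$\ell_{b,r_0}(F_{A,B})=\int\ell_{\theta b,\,-q/\theta}(F_{A_g,B_g})\,d\mu(g).$$
Here $\theta b\ge b_0$ and $|q/\theta|\le k/(\theta b)\le\eta$.

Apply Lemma 1 with $h=40H$ to $A_g$ and $B_g$. Each pair of pieces, with the new functional, is a configuration. We call it a *child* and mark its quantities with a star. Put $x=u_*/\theta-u$. By (3.6),
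$$|x|\le3S,\qquad|r_*|=\frac{|(\ln Q_b)'(u+x)-q|}{\theta}\le\frac{4\eta^2|x|}{S},\qquad\Theta(x)\ge e^{-\eta^2x^2/S}.\tag{3.10}$$

Let $\nu$ be the measure on children that integrates over $g$ with respect to $\mu$ and gives each pair of pieces the weight $p_*/(pe^{ru})$. Since $Q_{\theta b}(u_*)e^{-qu_*/\theta}=Q_b(u)e^{-qu}\Theta(x)$, we have
$$\mathcal V=\int\Theta(x)\,\mathcal V_*\,d\nu+\mathcal R.\tag{3.11}$$
The term $\mathcal R$ comes from the remainders. For each $g$ these account for two product sets, each with a factor of measure below $e^{-40H}$. By (3.5) and (3.9),
$$|\mathcal R|\le4e^{-20H+13H}\le4e^{-70t}.$$
Also, by (3.2) at $\zeta=0$, the total mass of $\nu$ lies between $G(r)-2e^{-27H}$ and $G(r)$. It therefore lies between $e^{-t}-2e^{-270t}$ and $e^t$.

*Step 2: Most children have small $x$.* Let $|\lambda|\le1/8$. The lower bound of Lemma 2 gives
$$p_*e^{\lambda u_*/\theta}\le e^{2S\lambda^2}F_{A_*,B_*}(\lambda/\theta).$$
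Sum over the pieces, noting that the omitted remainder terms are nonnegative. Then (3.2) and the upper bound of Lemma 2 give
$$\int e^{\lambda x}\,d\nu\le e^{2S\lambda^2}G(r+\lambda)\le e^{2t+4S\lambda^2}.$$
For $0\le a\le3S$, choose $\lambda=\pm a/(24S)$ in Markov's inequality. Since $|x|\le3S$, we conclude that for every $a\ge0$,
$$\nu(|x|>a)\le2\exp\big(2t-a^2/(30S)\big).\tag{3.12}$$
Lemma 3, (3.7) and (3.10) imply $|\Theta(x)\mathcal V_*|^2\le4\exp(x^2/(60S))$. Integrating the tail bound (3.12) gives
$$\int|\Theta(x)\mathcal V_*|^2\,d\nu\le12e^{2t}.\tag{3.13}$$

*Step 3: Most children have nearly the same potential.* Let $a_0=\operatorname{dist}(A)$, so that $a_0^2\le S$. If $a_0>0$, choose a unit vector $v$ with $v'\xi\ge a_0$ on $A$. Otherwise choose any unit vector $v$. In both cases,
$$\operatorname{dist}(A_g)^2\ge a_0^2-2a_0\sqrt{|r|}\,|v'g|.$$
Consequently,
$$J(A_g)\le J(A)-\ln f_A(g)+\tfrac12\sqrt s\,|v'g|.\tag{3.14}$$

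The $g$-marginal of $\nu$ has density at most $e^sf_Af_B$. By (3.3), $\|f_A\|_4$ and $\|f_B\|_4$ are at most $e^s$. We discard three kinds of children.

- Those with $f_A(g)<e^{-2s}$. Their mass is at most $e^{-s}$.
- Those with $|v'g|>4\sqrt s$. By Hölder's inequality, their mass is at most $e^{3s}(2e^{-8s})^{1/2}=\sqrt2\,e^{-s}$.
- Those for which $A_*$ was removed from a set of measure below $e^{-2s}\mu(A_g)$. Their mass is at most $e^{-2s}G(r)\le e^{-s}$.

Do the same for $B$. The total discarded mass is at most $7e^{-s}\le7e^{-300t}$. By (3.4) and (3.14), every other child satisfies
$$J(A_*)\le J(A)+6s+1\le J(A)+7s,$$
and likewise $J(B_*)\le J(B)+7s$.

*Step 4: The induction.* Call a child *good* if it was not discarded and $|x|\le100s$. Since $s^2/S=t$, Steps 2 and 3 show that the other children have mass at most $9e^{-300t}$. The good children therefore have mass at least $\frac12e^{-t}$.

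By (3.10), a good child has $|r_*|\le\eta|r|\le|r|/2$. It satisfies (3.8), because
$$7s+14S|r_*|\le14s,\qquad\theta b(1-2|r_*|)\ge b(1-|r|)^2\ge b_0.$$
Also $t_*\le\eta^2t\le t/4$, so the induction hypothesis applies. It yields
$$\Theta(x)\mathcal V_*\ge\tfrac12\exp(-10^4\eta^2t-4\eta^2t)\ge\tfrac12e^{-t}.$$

By (3.13) and the Cauchy–Schwarz inequality, the other children contribute at most $11e^{-149t}$ in absolute value to (3.11). Since $t>1$,
$$\mathcal V\ge\tfrac14e^{-2t}-11e^{-149t}-4e^{-70t}\ge\tfrac18e^{-2t}\ge\tfrac12e^{-4t}.\qquad■$$

**Proof of Theorem 2 :** Take $\rho_0=\eta/2$ and $H=\eta^2k/(4C_0\rho^2)$. We prove the bound $6e^{-H/6}\|\phi\|_2$. It is immediate if $H<1$, since $\Lambda$ is an $L^2$ contraction.

Suppose $H\ge1$. Then $b=k/\rho\ge2b_0$, and
$$\int1_B\,\Lambda1_A\,d\mu=\ell_{b,0}(F_{A,B}).$$
Given any sets $A,B$, apply Lemma 1 with $h=H$. Every piece has $J\le2H$, and $14S|r|\le28\eta S\le H$. Hence every pair of pieces satisfies (3.8) and contributes a positive amount. Bounding the remainders by (3.5), we get
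$$\int1_B\,\Lambda1_A\,d\mu\ge-4e^{-H/2}.\tag{3.15}$$

Now let $\|\phi\|_2=1$, $B=\{\Lambda\phi<0\}$ and $M=e^{H/3}$. Write
$$\phi=\int_0^M1_{\{\phi>a\}}\,da+(\phi-M)^+.$$
We have $\|(\phi-M)^+\|_{4/3}\le M^{-1/2}$. By (G1), $\|\Lambda1_B\|_4\le\sum_j(\sqrt3\rho)^j\le2$. Since $\Lambda$ is self-adjoint, (3.15) and Hölder's inequality give
$$\int(\Lambda\phi)^-\,d\mu\le4Me^{-H/2}+2M^{-1/2}=6e^{-H/6}.\qquad■$$

## 4. CONSERVATISM OF THE POLYNOMIAL APPROXIMATION

### 4.1 A Guarantee for Every Degree

Let $(x^*,u^*,y^*)$ be a square integrable feasible policy of the $\kappa$-inflated model, with prospect $w^*$. Its *size* at a level $\beta$ is
$$\Delta=\|w^*-\beta\|_2+\sum_i\bar d_i\|y_i^*\|_2.$$
Relative errors are measured against $\Delta$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose Assumptions 1 and 2 hold, $d\ge2$ and $\kappa\ge CK$. Put $\varepsilon=9\exp(-cd\kappa^2/K^2)$. Then, for every such policy, every $\beta\in\mathbb R$ and every $\gamma\in(0,1)$,
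$$Z(\gamma)\le Z_d(\gamma)\le\beta+\frac1\gamma\,\mathrm E(w^*-\beta)^++\frac{\varepsilon\Delta}{\gamma}.$$
In particular, if $\beta$ attains the minimum in the definition of CVaR, then
$$Z_d(\gamma)\le CVaR_{1-\gamma}(w^*)+\varepsilon\Delta/\gamma.$$

**Proof :** Take $k=\lfloor d/2\rfloor\ge d/3$, $\rho=2K/\kappa$, $C=2/\rho_0$ and $c=c_0/12$. We transfer $\Lambda$ from normal variables to the primitives.

Given $\alpha\in[0,1]^N$, couple $\tilde z$ with a vector $\tilde g$, independently across coordinates. Let the $\tilde\xi_j$ be fresh standard normal variables.

- If $\tilde z_j$ is normal, put $\tilde g_j=\alpha_j\tilde z_j/\sigma_j+\sqrt{1-\alpha_j^2}\,\tilde\xi_j$.
- If $\tilde z_j$ is bounded, put $\tilde g_j=\tilde\epsilon_j|\tilde\xi_j|$. Here $\tilde\epsilon_j=\pm1$ is drawn independently of $\tilde\xi_j$, with conditional mean $\alpha_j\tilde z_j/R_j$.

The vector $\tilde g$ is standard normal, both under the true distribution and under the distribution defining $\hat{\mathrm E}$.

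For square integrable $\phi$, define $\Psi\phi$ in three steps. First form $\mathrm E(\phi(\tilde z)\mid\tilde g)$ under a coupling $\alpha$ chosen below. Then apply $\Lambda$. Finally take the conditional expectation given $\tilde z=z$ under the coupling with all $\alpha_j=1$.

The last step replaces a normal coordinate $g_j$ by $z_j/\sigma_j$. In a bounded coordinate, it sends a function $\chi(g_j)$ to
$$\int\chi\,d\mu+\frac{z_j}{R_j}\int\chi\operatorname{sgn}\,d\mu.$$
It follows that $\Psi$ is linear, $\Psi1=1$, and $\Psi\phi\in\mathcal P_d$. By independence, $\Psi\phi$ depends only on the coordinates on which $\phi$ depends. Each step preserves the mean and contracts the $L^2$ norm. Jensen's inequality and Theorem 2 therefore give
$$\hat{\mathrm E}\,\Psi\phi=\mathrm E\phi,\qquad\hat{\mathrm E}(\Psi\phi)^-\le\tfrac23\varepsilon\|\phi\|_2\quad\text{for }\phi\ge0.\tag{4.1}$$

We now choose $\alpha$ so that $\Psi z_j=z_j/\kappa$ for every $j$. For a normal coordinate, $\Psi z_j=\alpha_j\rho z_j$, so we take $\alpha_j=1/(2K)$. For a bounded coordinate, $\mathrm E(\tilde z_j\mid\tilde g)=\alpha_j(\sigma_j^2/R_j)\operatorname{sgn}(\tilde g_j)$. Hence
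$$\Psi z_j=\alpha_j\,\omega\,\frac{\sigma_j^2}{R_j^2}\,z_j,\qquad\omega=\sum_i\lambda_i\|\Pi_i\operatorname{sgn}\|_2^2\ge\frac{2\rho}{\pi}\ge\frac K\kappa.$$
We may thus take $\alpha_j=R_j^2/(\sigma_j^2\omega\kappa)\le1$.

With this choice, $\Psi$ sends $f(\kappa z)$ to $f(z)$ for every affine $f$. Applying it to the equations of (2.1) shows that $(x^*,\Psi u^*,\Psi y^*)$ is feasible in (2.3), with $w=\Psi w^*$.

Put $\phi_\pm=(w^*-\beta)^\pm$. Then $w-\beta=\Psi\phi_+-\Psi\phi_-$, and (4.1) gives
$$\begin{aligned}\hat{\mathrm E}(w-\beta)^+&\le\hat{\mathrm E}\Psi\phi_++\hat{\mathrm E}(\Psi\phi_+)^-+\hat{\mathrm E}(\Psi\phi_-)^-\\&\le\mathrm E(w^*-\beta)^++\varepsilon\|w^*-\beta\|_2.\end{aligned}$$
Here we used $\|\phi_+\|_2+\|\phi_-\|_2\le\sqrt2\,\|w^*-\beta\|_2$. Similarly, $\hat{\mathrm E}(\Psi y_i^*)^-\le\varepsilon\|y_i^*\|_2$. Since $\pi_d(f)\le\hat{\mathrm E}f^+$, the upper bound follows. The lower bound is Theorem 1. ■

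**Remark :** The shortfall aspiration level criterion of [9] is $SALC(w)=1-\inf_{a>0}\mathrm E(w+a)^+/a$. Suppose $a>0$ attains this infimum for $w^*$, and take $\beta=-a$. Under the hypotheses of Theorem 3, $Z_d(\gamma)<0$ whenever
$$0<1-\gamma<SALC(w^*)-\varepsilon\Delta/a.$$
Model (2.3) then supplies a policy whose criterion, and hence whose probability of meeting the target, is at least $1-\gamma$.

### 4.2 Computation

Model (2.3) is not presented as a second order cone problem. Its guarantee can nevertheless be attained with independent samples from one known distribution.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $\kappa\ge CK$. Let $n\ge2$ bound the dimensions of the problem, the absolute values of the data (including $\sigma_j,R_j,\bar d_i$), and $1/\gamma$, $1/(1-\gamma)$ and $1/\delta$. Let $Z^*$ be the infimum in (2.1) over policies with all $|x_i|,\|u_i\|_2,\|y_i\|_2\le n$, and suppose that such a policy exists.

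Then a randomized method finds a feasible policy of the original model whose CVaR, averaged over the samples drawn by the method, is at most $Z^*+\delta$. It takes
$$n^{O(1+K^2\ln n/\kappa^2)}$$
steps. Each step uses one sample and one projection onto a polyhedron whose description has size of the same order.

**Proof :** For these policies, the minimizing $\beta$ and the size $\Delta$ are at most $n^{O(1)}$ in absolute value. Hence some $d=O(1+K^2\ln n/\kappa^2)$ makes $\varepsilon\Delta/\gamma\le\delta/2$.

Replace $\pi_d(f)$ by $\hat{\mathrm E}f^+$ in (2.3). The proof of Theorem 3 applies to this program as it stands. Represent the rules in the product orthonormal basis of $\mathcal P_d$ under $\hat{\mathrm E}$, which has at most $(N+1)^d$ elements. Since $\Psi$ is an $L^2$ contraction, all variables may be restricted to a box of side $n^{O(1)}$.

The feasible polyhedron has diameter $n^{O(d)}$, and the sampled subgradients have second moment $n^{O(d)}$. After $T$ steps, the averaged projected stochastic subgradient method has expected error at most the diameter times the root of this moment, divided by $\sqrt T$; see [22]. So $n^{O(d)}$ steps give error $\delta/2$. Deflect the resulting rule as in Theorem 1. ■

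The exponent does not involve the number of stages. The standard sample bounds for scenario trees are polynomial for two stages but grow exponentially with the number of stages; see Shapiro and Nemirovski [25].

### 4.3 Example: Recourse over the Vertices of a Cube

Fix $\kappa\ge1$ and let $\tilde z$ be uniform on $\{-1,1\}^N$, so that $K=1$. There is no first stage decision and the target is zero. The recourse problem is
$$\min\Big\{y_0:\ \sum_vy_v\,v=z,\quad\sum_vy_v-y_0=\kappa,\quad y\ge0\Big\},\tag{4.2}$$
where $v$ runs over $\{-1,1\}^N$. Recourse is complete, with $\bar d_0=1$ and $\bar d_v=2$.

In the $\kappa$-inflated model, the policy $y_v^*=\kappa1_{\{\tilde z=v\}}$, $y_0^*=0$ has prospect zero. Its size at $\beta=0$ is $\Delta=\kappa2^{N/2+1}$.

Let $(\phi_0,\phi_v)$ be any functions on the cube that satisfy the equations of (4.2). After the deflection (2.4), their cost is
$$W=\phi_0^++2\sum_v\phi_v^-\ \ge\ \Big(\sum_v|\phi_v|-\kappa\Big)^+.\tag{4.3}$$
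Since CVaR is at least the mean, a lower bound on $\mathrm EW$ applies however the objective of the rule is estimated.

**Theorem 4.**

(a) Let $d\ge1$ and $N=\lceil64d\kappa^2\rceil$. If the $\phi_v$ are polynomials of degree at most $d$, then $\mathrm EW\ge\Delta e^{-24d\kappa^2}$.

(b) Let $D\ge2$ and $N=\lceil32\kappa^2\ln(2D)\rceil$. If the $\phi_v$ lie in any common linear space of dimension $D$, then $\mathrm EW\ge\Delta e^{-13\kappa^2\ln(2D)}$.

(c) Let $N=\lceil\kappa\rceil+1$. If each $\phi_v$ is a sum of functions of single coordinates, then $\mathrm EW\ge\Delta e^{-4\kappa}$.

**Proof :** Taking the inner product of the first equation in (4.2) with $z$ gives
$$\sum_v\phi_v(z)\,v'z=N.\tag{4.4}$$
We also use Hoeffding's bound $\mathrm P(|v'\tilde z|>s)\le2e^{-s^2/(2N)}$.

(a) For polynomials of degree at most $d$ on the cube, $\|\phi_v\|_2\le e^d\|\phi_v\|_1$; see Theorem 9.22 of [24]. With $s=2\sqrt{dN}$, Hoeffding's bound gives $\|(|v'\tilde z|-s)^+\|_2\le2\sqrt Ne^{-d}$. Therefore
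$$\mathrm E\big(|\phi_v|\,|v'\tilde z|\big)\le s\|\phi_v\|_1+2\sqrt Ne^{-d}\|\phi_v\|_2\le4\sqrt{dN}\,\|\phi_v\|_1.$$
By (4.4), $\sum_v\|\phi_v\|_1\ge\frac14\sqrt{N/d}\ge2\kappa$. Thus (4.3) gives $\mathrm EW\ge\kappa=\Delta2^{-N/2-1}$, which implies the claim.

(b) The vectors $L(z)=(\phi_v(z))_v$ lie in a space of dimension at most $D$, which we equip with the $\ell_1$ norm $|\cdot|_1$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. Adding the absolute values of these vectors gives weights $\nu_v\ge0$ with
$$\sum_v\nu_v\le D,\qquad|\phi_v(z)|\le\nu_v\,|L(z)|_1.$$
Put $s=N/(4\kappa)$. If $|L(z)|_1\le2\kappa$, then (4.4) forces $\sum_v\nu_v(|v'z|-s)^+\ge s$. By Markov's inequality, this has probability at most
$$2D\,(N/s^2)\,e^{-s^2/(2N)}\le\tfrac12.$$
Hence $\mathrm EW\ge\kappa/2=\Delta2^{-N/2-2}$, which implies the claim.

(c) On the cube such functions are affine, say $\phi_v=a_v+b_v'z$. Taking expectations in (4.2) and (4.4) gives $\sum_va_v=\kappa+\mathrm E\phi_0$ and $\sum_vb_v'v=N$. Keeping only the outcome $z=-v$ in $\mathrm E\phi_v^-$, we obtain
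$$\mathrm EW\ge(\mathrm E\phi_0)^++2^{1-N}(N-\kappa-\mathrm E\phi_0)\ge2^{1-N}.$$
The right side equals $\Delta2^{-3N/2}/\kappa$, which is at least $\Delta e^{-4\kappa}$. ■

**Remark :** Part (a) matches the exponent of Theorem 3. Part (b) covers lifted rules that are deflected as in (2.4), even when the basis is tailored to the instance. Part (c) covers the rule of [9] and its coordinatewise segregated versions.

## 5. CONCLUSION

### 5.1 Summary of Results

Under Assumptions 1 and 2, deflected polynomial rules improve the bound of [9] and carry an a priori guarantee for any number of stages. For fixed $K$ and $\gamma$, all $d\ge2$ and all $\kappa\ge CK$, their relative error against the inflated model decays exponentially in $d\kappa^2$. The example shows that this order is optimal already for two stages and $K=1$.

### 5.2 Future Studies

Our guarantee does not cover dependent primitives, unbounded primitives that are not normal, or variables that cannot be deflected. Theorem 8 of [9] allows these cases, although it gives no bound on the loss. It would also be useful to find a deterministic conic model with the guarantee of Theorem 3, and to obtain practical constants.

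## APPENDIX

### Proof of Lemma 2

Write $F=F_{A,B}$, $m_A=m(A)$ and $m_B=m(B)$. By (3.1), $|m_A|^2$, $|m_B|^2$ and $|u|$ are at most $2h$.

*Step 1: The lower bound, and reduction to real arguments.* By (G2) and Hölder's inequality, any two sets satisfy
$$|F_{A,B}(is)|\le(\mu(A)\mu(B))^{1/(1+s^2)},\qquad|s|\le1.$$
Apply this inside (3.2) and use Jensen's inequality. With $\psi=-\ln F\ge0$ on $(-1,1)$, we obtain
$$|F(r+is)|\le F(r)\,e^{4s^2\psi(r)},\qquad|r|,|s|\le\tfrac14.\tag{A.1}$$
Since $\ln|F(r+is)|=-\psi(r)+\frac12s^2\psi''(r)+O(s^4)$, it follows that $\psi''\le8\psi$.

Let $\psi^*$ be the maximum of $\psi$ on $[-\frac14,\frac14]$. Taylor's formula gives $\psi^*\le2h+h/2+\psi^*/4$, so $\psi^*\le4h$. Consequently,
$$G(r)\ge e^{-16hr^2},\qquad|G(r+is)|\le G(r)\,e^{16hs^2}.$$
It remains to prove $\ln G(r)\le Chr^2$ with an absolute constant $C$. Replacing $B$ by $-B$ if necessary, we may assume $0<r\le\frac14$.

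*Step 2: A gradient estimate.* Put
$$f_A=T_{\sqrt r}1_A/\mu(A),\qquad\Gamma=\big|r^{-1/2}\nabla\ln f_A-m_A\big|^2,\qquad c_1=\frac1{2(s_0^2+9)}.$$
We claim that
$$\int f_A^2\,e^{c_1\Gamma}\,d\mu\le e^{12rh}.\tag{A.2}$$

Take two independent standard normal vectors $X,X_1$ and condition them on $Z=(X+X_1)/\sqrt2\in A$. Then $X$ has $\mu$-density $f=T_{1/\sqrt2}1_A/\mu(A)\le e^h$. Define
$$a(X)=\sqrt2\,\nabla\ln f(X)=\mathrm E(\sqrt2X_1\mid X).$$
The vector $\sqrt2X_1$ is $Z$ plus an independent standard normal vector. So $a(X)$ has mean $m_A$ and variance proxy $s_0^2+1$. Applying (3.1) to the sections of $A$ gives $e^{|a(x)|^2/4}\le1/(\mu(A)f(x))$. Hence
$$\mathrm Ee^{|a(X)|^2/4}\le e^h.\tag{A.3}$$

With fresh independent standard normal vectors $\xi_1,\xi_2$, set
$$V=a(X)+\sqrt8\,\xi_1,\qquad Y=\sqrt{2r}\,X+\sqrt{1-2r}\,\xi_2.$$
Then $V$ has mean $m_A$ and variance proxy $s_0^2+9$, and $Y$ has $\mu$-density $f_A$. The identity $\nabla T_s=sT_s\nabla$ gives
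$$\mathrm E(V\mid Y=g)=r^{-1/2}\nabla\ln f_A(g).$$

Let $p_v$ be the $\mu$-density of $X$ given $V=v$. The $\mu$-density of $Y$ given $V=v$ is then $T_{\sqrt{2r}}p_v$. By Bayes' rule, the law of $V$ given $Y=g$ has density $v\mapsto T_{\sqrt{2r}}p_v(g)/f_A(g)$ with respect to the law of $V$. Thus (G4) yields
$$f_A(g)^2e^{c_1\Gamma(g)}\le\mathrm E_V\big(T_{\sqrt{2r}}p_V(g)\big)^2.$$
By (G1) and interpolation with $\|p_v\|_1=1$,
$$\|T_{\sqrt{2r}}p_v\|_2\le\|p_v\|_{1+2r}\le\|p_v\|_2^{4r}.$$
Since $4r\le1$, Jensen's inequality bounds the left side of (A.2) by $(\mathrm E\|p_V\|_2^2)^{4r}$.

Let $\varphi(v\mid x)$ and $\varphi(v)$ be the conditional and marginal Lebesgue densities of $V$, and let $\bar X$ be an independent copy of $X$. We use $f\le e^h$, the inequality $1/\varphi(v)\le\mathrm E\big(1/\varphi(v\mid\bar X)\big)$, and (A.3). These give
$$\mathrm E\|p_V\|_2^2\le e^h\,\mathrm E\int\frac{\varphi(v\mid X)^2}{\varphi(v)}\,dv\le e^h\,\mathrm Ee^{|a(X)-a(\bar X)|^2/8}\le e^{3h}.$$
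This proves (A.2).

*Step 3: Removing the linear part.* Let $\bar\mu$ be the normal distribution with mean $\sqrt r(m_A+m_B)$ and identity covariance. Put
$$\hat f_A(g)=f_A(g)\exp\big(-\sqrt r\,m_A'g+r|m_A|^2/2\big),$$
and define $\hat f_B$ in the same way. Completing squares gives
$$G(r)=\int\hat f_A\hat f_B\,d\bar\mu,\qquad I_1:=\int\hat f_A\,d\bar\mu=e^{-r^2|m_B|^2/2}\,\mathrm Ee^{r\,m_B'(Z-m_A)}.$$
Since $A$ is regular, $e^{-hr^2}\le I_1\le e^{s_0^2hr^2}$. In particular, $I_2:=\int\hat f_A^2\,d\bar\mu\ge I_1^2\ge e^{-rh}$.

Hölder's inequality, (A.2) and (3.3) give the following bound, with norms taken under $\mu$:
$$\int\hat f_A^2e^{c_1\Gamma/2}\,d\bar\mu\le e^{2rh}\,\|f_Ae^{c_1\Gamma/2}\|_2\,\|f_A\|_4\,\big\|e^{\sqrt r(m_B-m_A)'g}\big\|_4\le e^{(2+6+3+16)rh}.$$
Let $\mathrm E_*$ denote expectation under $\hat f_A^2\,d\bar\mu/I_2$. By Jensen's inequality, $\mathrm E_*\Gamma\le56rh/c_1$.

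Note that $|\nabla\ln\hat f_A|^2=r\Gamma$ and $\mathrm E_*(1/\hat f_A)=I_1/I_2$. Jensen's inequality and (G3) now give
$$\ln\frac{I_2}{I_1^2}\le\mathrm E_*\ln\frac{\hat f_A^2}{I_2}\le2r\,\mathrm E_*\Gamma\le\frac{112}{c_1}hr^2.$$
Therefore $\ln I_2\le(2s_0^2+112/c_1)hr^2$. The same bound holds for $B$. The Cauchy–Schwarz inequality then gives the required bound on $G(r)$. ■
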